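# Large Competitive Games Are Learnable Exactly up to the Onset of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when equilibria of large random games can be learned from payoff feedback. The games are those of Galla and Farmer, with $p$ players, $N$ actions each and non-positively correlated Gaussian payoffs. Heuristic calculations predict that one learning rule, experience-weighted attraction, converges below a critical precision and is chaotic above it. We prove that this is also the threshold of the best possible rule. Below it, a simple uncoupled rule reaches an approximate logit equilibrium in a number of rounds independent of $N$. Above it, every rule needs $\Omega(N)$ rounds, even if the players pool their observations and have unlimited computing power. The general lower bound concerns strategies spread over a constant fraction of the actions. For two players with correlation in $(-1,-\frac12)$ we remove this restriction. In these games, learning a Nash equilibrium to the natural accuracy $\epsilon/\sqrt N$ takes $\Theta(N)$ rounds.

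## 1 Introduction

Agents that learn simultaneously in a game with many actions often fail to settle down. Galla and Farmer (2013) made this observation quantitative for two-player games with Gaussian payoffs of correlation $\Gamma$. Their players use experience-weighted attraction (EWA), that is, exponential weights with discounting. The fixed points of this rule are the logit equilibria, with a precision $\beta$ given by the ratio of step size to discount rate.

For competitive games, $\Gamma\le0$, they found a sharp **onset of chaos**. Play converges when $\beta$ is below a critical value $\beta_c$ and keeps fluctuating when $\beta$ is above it. Sanders, Farmer and Galla (2018) extended the picture to $p$ players. Both papers compute $\beta_c$ by a non-rigorous path integral method and confirm it by simulation.

This leaves open whether the failure belongs to the rule or to the game. There is good reason to suspect the rule. In zero-sum games plain exponential weights does not converge either, and averaging or optimism repairs it. Some cleverer use of the past might therefore work far beyond $\beta_c$. We show that none does.

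> **In a large random competitive game, a spread-out equilibrium can be learned in a bounded number of rounds if the Galla–Farmer stability condition holds. If it fails, every learning rule needs a number of rounds at least proportional to the number of actions.**

More precisely, in each round the players choose mixed strategies, and each of them observes the expected payoffs of all her actions. Theorem 7 gives an explicit criterion, in terms of one-dimensional Gaussian integrals, which decides between $O(1)$ and $\Omega(N)$ rounds. For logit equilibria it is the criterion derived for EWA (Corollary 8). For Nash equilibria it shows that arbitrarily small departures from the zero-sum case make learning slow (Corollary 6). With two players the lower bound is tight up to a constant, because $N$ rounds reveal the whole game.

**Related work.** The stability analysis of Galla and Farmer builds on that of Opper and Diederich (1992) for random replicator equations. Pangallo, Heinrich and Farmer (2019) compare several learning rules on random games by simulation, and Chan and Galla (2026) study a related model with many players. These works concern particular dynamics.

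Results that cover all dynamics are known in the **worst case**. There are impossibility theorems (Hart and Mas-Colell, 2003; Milionis et al., 2023), with recent developments by Biggar et al. (2026) and Soleymani et al. (2026). There are also communication lower bounds (Babichenko and Rubinstein, 2017; Göös and Rubinstein, 2018). These use specially built games and do not locate a threshold for typical ones. Zero-sum games, in contrast, admit fast uncoupled learning (Daskalakis et al., 2011; Rakhlin and Sridharan, 2013). We know of no earlier result that determines the threshold of all learning rules in the Galla–Farmer model.

Our proof uses **Gaussian conditioning** (Bolthausen, 2014; Bayati and Montanari, 2011), carried out in previsible orthonormal coordinates as in Benning and Döring (2026). The rule in our upper bound is a form of approximate message passing, and its convergence argument is Bolthausen's. Message passing for correlated non-symmetric matrices was developed by Gueddari et al. (2024). Celentano et al. (2020) bound the error of general first order estimation methods that run for a constant number of steps. Part (b) of Lemma 11 is a variant of a result of Bickel et al. (2018). The main new ingredient is a rearrangement argument, which controls the players' feedback on each other over linearly many rounds of an arbitrary rule.

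**Organisation of the article.** Section 2 defines the model and states the results, and Section 3 explains the scaling. Section 4 contains a sketch of the proof followed by the details. Appendices A and C deal with unrestricted strategies. Appendix B shows that the stable precisions form an interval.

## 2 Setting and main results

### 2.1 The class of learning rules

There are $p\ge2$ players with $N$ actions each. On $\mathbb R^N$ we use the normalized inner product $\langle x,y\rangle=\frac1N\sum_jx_jy_j$ and its norm. Functions are applied to vectors entrywise. A mixed strategy is represented by $N$ times its probability vector. For $K\in(1,\infty]$ let

$$\Delta_K=\{x\in\mathbb R^N: x\ge0,\ \langle x,\mathbf 1\rangle=1,\ \|x\|\le K\},\qquad \operatorname{Ent}(x)=\langle x,\log x\rangle .$$

Thus $\Delta_\infty$ contains all mixed strategies. For finite $K$, two independent draws from a strategy in $\Delta_K$ coincide with probability at most $K^2/N$. This is a Euclidean version of the smoothness constraint of Daskalakis et al. (2024). By Jensen's inequality, $0\le\operatorname{Ent}(x)\le2\log\|x\|$.

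The utility $u_i(x)$ of player $i$ is multilinear in the profile $x=(x_1,\dots,x_p)$. We write $u_i(x)=\langle x_i,h_i(x)\rangle$, where the *payoff vector* $h_i(x)$ does not depend on $x_i$.

**Definition 1 (Learning rule).** In round $t$ a learning rule selects $x^t\in(\mathbb R^N)^p$ as a measurable function of an independent random seed and of all vectors $h_i(x^s)$ with $i\le p$ and $s<t$. It is *uncoupled* if $x_i^t$ uses only the payoff vectors of player $i$. The rule *finds* a profile $x$ within $T$ rounds if $x_i\in\operatorname{span}\{x_i^1,\dots,x_i^T\}$ for every $i$.

This covers EWA, fictitious play, optimistic and extragradient methods, and any centralized algorithm with the same feedback. The profiles found include all iterates and all their averages.

**Definition 2 (Equilibrium).** Fix $K$ and a precision $\beta\in(0,\infty]$. A profile $x\in\Delta_K^p$ is an *$\epsilon$-equilibrium* if

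$$\langle y-x_i,h_i(x)\rangle-\beta^{-1}\bigl(\operatorname{Ent}(y)-\operatorname{Ent}(x_i)\bigr)\le\epsilon\qquad\text{for all } i\le p,\ y\in\Delta_K. \tag{1}$$

For $K=\infty$ these are the approximate logit equilibria (McKelvey and Palfrey, 1995), and for $K=\beta=\infty$ the approximate Nash equilibria. Exact equilibria exist for all parameters, since the game is concave (Rosen, 1965).

### 2.2 The class of random games

**Definition 3 (Random competitive game).** Let $\Gamma\in(-1,0]$ and $\tau=\Gamma/(p-1)$. Let $\Sigma$ be the positive definite $p\times p$ matrix with ones on the diagonal and $\tau$ elsewhere. For each action profile $\mathbf j\in[N]^p$ draw the payoffs $(A_1(\mathbf j),\dots,A_p(\mathbf j))\sim\mathcal N(0,\Sigma)$ independently, and set

$$u_i(x)=N^{\frac{p-1}2}\sum_{\mathbf j}A_i(\mathbf j)\prod_{k=1}^p\frac{x_{k,j_k}}N. \tag{2}$$

The excluded value $\Gamma=-1$ gives zero-sum games. The parameters $p,\Gamma,\beta,K$ stay fixed as $N\to\infty$, and constants may depend on them.

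**Definition 4 (Learnability).** The game is *learnable* if for every $\epsilon>0$ there is a $T$ independent of $N$, and an uncoupled rule playing in $\Delta_K^p$, such that $x^T$ is an $\epsilon$-equilibrium with probability tending to one.

It is *unlearnable* if there are $\epsilon,c>0$ such that the probability of finding an $\epsilon$-equilibrium within $cN$ rounds tends to zero, uniformly over all learning rules.

The criterion is stated in terms of scalar functions. Throughout, $\xi$ is standard normal and $\|f\|^2=\mathbb Ef(\xi)^2$. For $\theta,\rho\ge0$, not both zero, define the *response function* $\psi=\psi_{\theta,\rho}$ by

$$\theta\log\psi(z)+\rho\psi(z)=z+\mu\quad(\theta>0),\qquad\psi(z)=(z+\mu)_+/\rho\quad(\theta=0), \tag{3}$$

where $\mu$ is determined by $\mathbb E\psi(\xi)=1$.

**Definition 5 (Stable solution).** Let $n=\|\psi\|$ and $a=\mathbb E[\xi\psi(\xi)]=\mathbb E\psi'(\xi)>0$. The response function $\psi=\psi_{\theta,\rho}$ is a *solution* if

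$$\theta=\frac1{\beta n^{p-1}},\qquad n\le K,\qquad\rho n^2\ge|\Gamma|a, \tag{4}$$

with equality in at least one of the two inequalities. It is *stable* if

$$(p-1)\|\psi'\|^2\le n^2. \tag{5}$$

When $n<K$, equations (3) and (4) are the fixed point equations of Galla and Farmer (2013) and Sanders et al. (2018) in different notation, and (5) is their stability condition.

### 2.3 Main result: the threshold of all learning rules

We begin with two-player Nash equilibria, where the criterion reduces to a single number.

**Corollary 6 (Nash equilibria).** Let $p=2$ and $\beta=\infty$.

1. For finite $K$ and every $\Gamma\in(-1,0]$, the game is learnable if $K^2\le\pi$ and unlearnable if $K^2>\pi$.
2. For $K=\infty$ and $\Gamma\in(-1,-\frac12)$, the game is unlearnable.

*Proof.* By Theorem 7 below we have to decide whether a stable solution exists. Here $\psi(z)=(z+\mu)_+/\rho$, so $\rho\|\psi'\|^2=a$. Stability then gives $\rho n^2\ge a>|\Gamma|a$. Hence a stable response function of this form is a solution exactly when $n=K$.

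Gaussian integration by parts shows

$$\rho^2n^2=\mathbb P(\xi>-\mu)+\mu\,\mathbb E(\xi+\mu)_+=\rho^2\|\psi'\|^2+\mu\rho .$$

So stability means $\mu\ge0$. As $\mu$ runs through $[0,\infty)$, $n^2$ decreases from $\pi$ to $1$ by Lemma 9(b). This proves the first claim.

For the second, Proposition 12 provides a finite $K\ge3$ such that, with probability tending to one, all unrestricted $1$-equilibria lie in $\Delta_K^2$. An unrestricted $\epsilon$-equilibrium in $\Delta_K^2$ also satisfies (1) for this $K$, so the first claim applies. ∎

The general statement is the following.

**Theorem 7 (Learnability threshold).** Let $p\ge2$, $\Gamma\in(-1,0]$, $\beta\in(0,\infty]$ and $K\in(1,\infty)$.

1. If a stable solution exists, the game is learnable. If (5) is strict, $T=O(\log(1/\epsilon))$ rounds suffice.
2. Otherwise there are $\epsilon,c>0$ such that, for all large $N$, every learning rule finds an $\epsilon$-equilibrium within $cN$ rounds with probability at most $e^{-cN}$.

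Once $K\ge3$, the criterion no longer depends on $K$.

**Corollary 8 (Logit equilibria).** For $p\ge2$ and $\Gamma\in(-1,0]$ there is a $\beta_c\in(0,\infty)$ with the following properties.

1. The Galla–Farmer equations, that is (4) with $K=\infty$, have a stable solution if and only if $\beta\le\beta_c$. For $\Gamma=0$ we have $\beta_c=1/\sqrt{e(p-1)}$.
2. If $\beta\le\beta_c$, the game is learnable for all $K\in[3,\infty]$.
3. If $\beta>\beta_c$, it is unlearnable for all $K\in[3,\infty)$. For $p=2$ and $\Gamma<-\frac12$ this includes $K=\infty$.

*Proof.* Let $\psi$ satisfy (5), and let $\mathbb E_*$ be the Gaussian expectation weighted by $\psi^2/n^2$. Since $\mathbb E_*[1/\psi]=n^{-2}$, Jensen's inequality and the Gaussian logarithmic Sobolev inequality give

$$2\log n\le\mathbb E_*\log(\psi^2/n^2)\le2\|\psi'\|^2/n^2\le2 .$$

Thus $n\le e<3$. For $K\ge3$, stable solutions therefore satisfy $\rho n^2=|\Gamma|a$, and the set $\mathcal S$ of precisions admitting one does not depend on $K$. As in the proof of Corollary 6, $\infty\notin\mathcal S$.

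For $\Gamma=0$ we have $\rho=0$. With $s=1/\theta$ this gives $n^2=e^{s^2}$ and $\beta=se^{-(p-1)s^2/2}$, and stability reads $(p-1)s^2\le1$. The stated value of $\beta_c$ follows.

For $\Gamma<0$, Proposition 13 shows that $\mathcal S$ is an interval with left endpoint $0$. The entropy is bounded on $\Delta_3$, so the precisions that are unlearnable for $K=3$ form an open subset of $(0,\infty]$. By Theorem 7 this subset is the complement of $\mathcal S$. Hence $\mathcal S=(0,\beta_c]$ with $\beta_c<\infty$.

Theorem 7 now gives the claims for finite $K$. Propositions 12 and 14 give those for $K=\infty$. ∎

## 3 A discussion of the scaling

The factor $N^{(p-1)/2}$ in (2) makes the entries of $h_i(x)$ of order one when $x$ is a fixed spread-out profile. Without it the payoffs would average out, and uniform play would be an $o(1)$-equilibrium. With it, uniform play violates (1) by a constant. An $\epsilon$-equilibrium thus removes all but a small fraction of the initial incentive to deviate. For two players this is accuracy $\epsilon/\sqrt N$ in the original payoffs.

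The scaling does not make learning hard by itself. Take $p=2$, $\beta=\infty$ and finite $K$. With high probability both payoff maps have operator norm at most $3$, so online gradient ascent on $\Delta_K$ has regret $O(K^2\sqrt T)$. In the zero-sum game its average iterate is therefore an $\epsilon$-equilibrium after $O(K^4/\epsilon^2)$ rounds, whatever $N$ is.

Corollary 6 says that this fails for every $\Gamma\in(-1,0]$ once $K^2>\pi$. The borderline response function is proportional to $z_+$ and uses half of the actions. This is also the shape of the optimal strategy in a random zero-sum game (Berg and Engel, 1998). In this sense zero-sum games lie exactly on the boundary of stability.

For $p=2$ the lower bound has the right order. If both players play action $j$ in round $j$, their pooled observations determine the game after $N$ rounds.

## 4 Proof of Theorem 7

After a sketch, we collect facts about response functions (Section 4.2) and describe the payoff vectors of all profiles that a rule can find (Section 4.3). Both halves of the theorem follow from this description.

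### 4.1 Sketch of the proof

Take two players, and let $v_1,v_2$ be their strategies scaled to unit length.

**Idea 1: Separating noise from feedback.** We orthonormalize each player's past strategies and condition round by round. For every profile found in $o(N)$ rounds this gives $h_1(v)\approx Z_1+\Gamma b_1$. The entries of $Z_1$ look like a standard normal sample, however the profile was chosen. The feedback $b_1$ appears because player 2 has adapted to payoffs that are correlated with those of player 1. It can depend on the whole history.

**Idea 2: Deviating by a permutation.** Let $d_i\ge0$ be the amount by which player $i$ could increase $\langle v_i,Z_i\rangle$ by permuting her probabilities. We show that such a permutation costs player 1 at most $|\Gamma|d_2$ through the feedback term. At an equilibrium, therefore, $d_1\le|\Gamma|d_2$ and $d_2\le|\Gamma|d_1$. So both vanish, which forces $b_i$ to be parallel to $v_i$. The history drops out, and $x_i\approx\psi(Z_i)$ for a solution $\psi$.

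**Idea 3: An unstable solution cannot be built up.** Let $q_t$ be the squared length of the projection of $v_i$ on the first $t$ strategies played. Those strategies were chosen knowing only a fraction $q_{t-1}$ of the variance of $Z_i$. This gives $q_t\le\Phi(q_{t-1})+o(1)$ for an increasing function $\Phi$ with $\Phi(1)=1$. Instability means $\Phi'(1)>1$, and then $q_t$ can never climb from $0$ to $1$.

### 4.2 Response functions

For a random variable $Y\ge0$ write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]$.

**Lemma 9.**

(a) Among square integrable $Y\ge0$ with $\mathbb EY=1$, the variable $\psi_{\theta,\rho}(\xi)$ is the unique maximizer of

$$J_{\theta,\rho}(Y)=\mathbb E[\xi Y]-\tfrac\rho2\mathbb EY^2-\theta\operatorname{Ent}(Y).$$

(b) The norm $\|\psi_{\theta,\rho}\|$ is strictly decreasing in $\theta$ and in $\rho$. It is continuous in $\rho$ and tends to $1$ as $\rho\to\infty$. Moreover $\|\psi_{0,\rho}\|\to\infty$ as $\rho\to0$.

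(c) Let two response functions have $\rho_1,\rho_2>0$, $\theta_1\ge\theta_2$ and $n_1>n_2$. Then $\rho_1n_1<\rho_2n_2$ and $\rho_1a_1<\rho_2a_2$.

*Proof.* (a) Add the constant $(\mu+\theta)\mathbb EY$ and maximize the strictly concave integrand pointwise.

(b) For $y>0$ we have $\mathbb P(\psi(\xi)>y)=\mathbb P(\xi>\theta\log y+\rho y-\mu)$. If $\theta$ or $\rho$ is increased, the threshold on the right changes by a strictly increasing function of $y$. The resulting change $F(y)$ of the tail probability has integral zero, because the mean stays one. So $F$ is positive up to some $y_0$ and negative afterwards. The second moment changes by $2\int(y-y_0)F(y)\,dy<0$.

Continuity follows by dominated convergence. The function $\psi$ is $1/\rho$-Lipschitz, so its variance is at most $\rho^{-2}$. Finally, for $\theta=0$ and $\rho\to0$ we have $\mu\to-\infty$, while $\|\psi\|^2\ge1/\mathbb P(\xi>-\mu)$.

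(c) By (b) there is a $\rho_*\in(\rho_1,\rho_2]$ such that $\psi_*=\psi_{\theta_1,\rho_*}$ has norm $n_2$. We claim $a_*\le a_2$. If $\theta_1=\theta_2$, then $\psi_*=\psi_2$. Otherwise put $E=\operatorname{Ent}(\psi_*)-\operatorname{Ent}(\psi_2)$. Applying (a) to both functions gives $\theta_1E\le a_*-a_2\le\theta_2E$. Hence $E\le0$, and the claim follows.

For fixed $\theta_1$, the functions $\rho\psi_{\theta_1,\rho}$ are translates of one convex nondecreasing function. This is the inverse of $y\mapsto y+\theta_1\log y$, or $z_+$ if $\theta_1=0$. Their mean $\rho$, their norm $\rho n$ and their mean slope $\rho a$ all increase strictly under translation to the left. Therefore $\rho_1n_1<\rho_*n_2\le\rho_2n_2$ and $\rho_1a_1<\rho_*a_*\le\rho_2a_2$. ∎

Let $\mathcal N_r$ be the law of two standard normals $(\xi,\xi')$ with correlation $r$. If $f$ has normalized Hermite coefficients $\hat f_k$, set

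$$Q_f(r)=\mathbb E[f(\xi)f(\xi')]=\sum_k\hat f_k^2r^k .$$

For $r\in[0,1]$, the map $f\mapsto Q_f(r)^{1/2}$ is a seminorm bounded by $\|f\|$. To a response function we associate

$$\Phi(q)=\frac{Q_\psi(q^{p-1})}{n^2},\qquad\text{so that}\qquad\Phi(0)=\frac1{n^2},\quad\Phi(1)=1,\quad\Phi'(1)=\frac{(p-1)\|\psi'\|^2}{n^2}. \tag{6}$$

It is strictly increasing and convex on $[0,1]$, and stability means $\Phi'(1)\le1$.

For sequences of vectors in $\mathbb R^N$ we write $x\approx\psi(Z)$ if the empirical law of the pairs $(Z_j,x_j)$ converges to the law of $(\xi,\psi(\xi))$ in the Wasserstein distance $W_2$. In that case

$$\operatorname{Ent}(x)\to\operatorname{Ent}(\psi)\qquad\text{and}\qquad\|x-f(Z)\|\to\|\psi-f\|\quad\text{for Lipschitz } f. \tag{7}$$

To turn $\psi$ into a strategy, cut $\mathbb R$ into $N$ intervals of equal Gaussian mass and take the conditional mean of $\psi(\xi)$ on each. Let $\psi[Z]$ be the vector of these $N$ numbers, arranged in the same order as the entries of $Z$. By Jensen's inequality it lies in $\Delta_{\|\psi\|}$. If the empirical law of $Z$ converges to $\mathcal N(0,1)$ in $W_2$, the quantile coupling shows $\psi[Z]\approx\psi(Z)$.

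### 4.3 Payoffs in previsible coordinates

Fix a learning rule, its seed and a horizon $T\le N$. In round $t$, choose measurably a unit vector $e_{i,t}$ orthogonal to $e_{i,1},\dots,e_{i,t-1}$ such that

$$x_i^t\in V_{i,t}:=\operatorname{span}\{e_{i,1},\dots,e_{i,t}\}.$$

Let $P_{i,t}$ be the projection onto $V_{i,t}$, with $P_{i,0}=0$, and put $V_i=V_{i,T}$. For a multi-index $\mathbf s$ write $e_{\mathbf s}=(e_{k,s_k})_k$, and let $\mathbf s_{-i}$ omit the $i$-th index.

Let $\mathcal F_t$ be generated by all vectors $h_i(e_{\mathbf s_{-i}})$ with $\max\mathbf s_{-i}\le t$. By multilinearity it contains everything that the rule sees in the first $t$ rounds. Inductively, $e_{i,t}$ is therefore $\mathcal F_{t-1}$-measurable.

**Lemma 10 (Decomposition).** There are multilinear maps $G_i:\prod_{k\ne i}V_k\to\mathbb R^N$ with the following properties.

(a) The vectors $G_i(e_{\mathbf s_{-i}})$ with $i\le p$ and $\max\mathbf s_{-i}=t$ are independent with law $\mathcal N(0,I_N)$. They are $\mathcal F_t$-measurable and jointly independent of $\mathcal F_{t-1}$.

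(b) For all $v\in\prod_kV_k$ we have $h_i(v)-G_i(v)\in V_i$.

(c) The multilinear form

$$R_i(v)=u_i(v)-\langle v_i,G_i(v)\rangle-\tau\sum_{k\ne i}\langle v_k,G_k(v)\rangle$$

has independent centered Gaussian coefficients $R_i(e_{\mathbf s})$, $\mathbf s\in[T]^p$, of variance at most $C/N$.

*Proof.* The payoffs form a Gaussian vector, which is observed through linear maps chosen from earlier observations. By induction on the rounds, its conditional law is the one obtained by treating these maps as fixed.

In round $t$, complete each family $e_{i,1},\dots,e_{i,t}$ to an $\mathcal F_{t-1}$-measurable orthonormal basis. Put $U(\mathbf s)=\sqrt N(u_i(e_{\mathbf s}))_{i\le p}$ for $\mathbf s\in[N]^p$. For fixed bases these vectors are independent with law $\mathcal N(0,\Sigma)$. The earlier observations amount to the entries $U_i(\mathbf s)$ with $\max\mathbf s_{-i}<t$, and round $t$ reveals those with $\max\mathbf s_{-i}=t$.

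For each $\mathbf s$, subtract from the newly revealed entries their conditional mean, and multiply by the inverse square root of their conditional covariance. This produces independent standard normals $\eta_i(\mathbf s)$, which are independent of $\mathcal F_{t-1}$. For $\max\mathbf s_{-i}=t$ set

$$G_i(e_{\mathbf s_{-i}})=N^{-1/2}\sum_{s_i\le N}\eta_i(\mathbf s)\,e_{i,s_i}.$$

This gives (a).

If $s_i>t$, no other entry of $U(\mathbf s)$ has been revealed, so $\eta_i(\mathbf s)=U_i(\mathbf s)$. Hence

$$h_i(e_{\mathbf s_{-i}})-G_i(e_{\mathbf s_{-i}})\in V_{i,\max\mathbf s_{-i}}, \tag{8}$$

which gives (b).

Now let $\mathbf s\in[T]^p$ and $t=\max\mathbf s$. If the maximum is attained more than once, all of $U(\mathbf s)$ is revealed in round $t$, and $U(\mathbf s)=\Sigma^{1/2}\eta(\mathbf s)$. If it is attained only at $k$, then (8) gives

$$\sqrt N\langle e_{k,s_k},G_k(e_{\mathbf s})\rangle=U_k(\mathbf s).$$

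The other entries are then revealed in round $t$ with conditional mean $\tau U_k(\mathbf s)$. So $U_k(\mathbf s)$ cancels from $R_i(e_{\mathbf s})$, both for $i=k$ and for $i\ne k$.

In either case $\sqrt NR_i(e_{\mathbf s})$ is a deterministic linear combination, with bounded coefficients, of the variables $\eta_l(\mathbf s)$ from round $t$. This gives (c). ∎

Call $v\in\prod_kV_k$ a *unit profile* if $\|v_k\|=1$ for all $k$. For $k\ne i$ define the *feedback* $b_{ik}(v)\in V_i$ by

$$\langle y,b_{ik}(v)\rangle=\langle v_k,G_k(y,v_{-i})\rangle\qquad\text{for all }y\in V_i, \tag{9}$$

where $(y,v_{-i})$ is $v$ with its $i$-th component replaced by $y$.

**Lemma 11 (Uniform estimates).** For $\delta>0$ and Lipschitz $f$ there is a $c>0$, independent of the rule, such that the following holds with probability at least $1-e^{-cN}$ when $N$ is large and $T\le cN$. For all $i\le p$, $t\le T$ and all unit profiles $v,v'$:

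(a) $\bigl\|h_i(v)-G_i(v)-\tau\sum_{k\ne i}b_{ik}(v)\bigr\|\le\delta$.

(b) The empirical law of $(G_i(v),G_i(v'))$ is within $\delta$ of $\mathcal N_r$ in $W_2$, where $r=\prod_{k\ne i}\langle v_k,v'_k\rangle$.

(c) $\|P_{i,t}f(G_i(v))\|\le Q_f(r)^{1/2}+\delta$, where $r=\prod_{k\ne i}\|P_{k,t-1}v_k\|^2$.

*Proof.* By Lemma 10(b), claim (a) is equivalent to $|R_i|\le\delta$ on unit profiles. Describe unit profiles by their coefficients in the bases $e_{k,s}$, and first fix these coefficients. We check that each estimate, with $\delta/2$ in place of $\delta$, fails with probability at most $e^{-c'N}$ once $T/N$ is small.

For $R_i(v)$ this is Lemma 10(c).

In (b) the pair has the law of $(g,rg+\sqrt{1-r^2}g')$ for independent standard Gaussian vectors $g,g'$. The $W_2$ distance from the empirical law of $(g,g')$ to $\mathcal N_0$ has mean tending to zero. It is also $N^{-1/2}$-Lipschitz for the Euclidean norm, so Gaussian concentration applies.

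For (c), let $L$ be the Lipschitz constant of $f$. By Lemma 10(a), $G_i(v)$ is the sum of an $\mathcal F_{t-1}$-measurable $\mathcal N(0,rI)$ vector and an $\mathcal N(0,(1-r)I)$ vector independent of $\mathcal F_{t-1}$. Write $f(G_i(v))=m+D$, where $m$ is the conditional mean given $\mathcal F_{t-1}$. Then $\mathbb E\|m\|^2=Q_f(r)$.

Given $\mathcal F_{t-1}$, the projection $P_{i,t}$ is fixed, and $D$ has independent centered entries of variance at most $L^2$. Hence

$$\mathbb E\bigl[\|P_{i,t}D\|^2\mid\mathcal F_{t-1}\bigr]\le L^2T/N.$$

Both $\|m\|$ and $\|P_{i,t}D\|$ are $LN^{-1/2}$-Lipschitz functions of standard Gaussian vectors, the latter conditionally. Concentration gives the claim.

Now take a union bound over $i$, $t$ and a $\delta'$-net of the coefficients, which has at most $(3/\delta')^{2pT}$ points. If $\delta'\le1/(2p)$, the supremum of a multilinear map over unit profiles is at most twice its maximum over the net. This proves (a). It also bounds the norm of $G_i$ by a constant, so $G_i$ is Lipschitz in the coefficients. Since $\mathcal N_r$ and $Q_f(r)^{1/2}$ are uniformly continuous in $r$, (b) and (c) extend from the net when $\delta'$ is small enough. Finally choose $c$ small in terms of $c'$ and $\delta'$. ∎

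### 4.4 Proof of the lower bound

Suppose that the conclusion of part 2 of Theorem 7 is false. We will produce a stable solution.

For each $j$ there are $N_j\ge j$ and a rule that finds a $1/j$-equilibrium within $N_j/j$ rounds with probability greater than $e^{-N_j/j}$. Let $f_1,f_2,\dots$ be Lipschitz functions that are dense in Gaussian $L^2$. For fixed $m$ and large $j$, the event of success intersects the event that Lemma 11 holds with $\delta=1/m$ for all of $f_1,\dots,f_m$.

Letting $m$ grow slowly, we obtain a deterministic sequence of games and $o(1)$-equilibria $x\in\prod_iV_i$ along which Lemma 11 holds with $\delta=o(1)$ for every $f_m$. All limits below are along this sequence or its subsequences. Put

$$n_i=\|x_i\|\in[1,K],\qquad v_i=x_i/n_i,\qquad Z_i=G_i(v),\qquad\alpha_i=\langle v_i,Z_i\rangle,\qquad b_{ik}=b_{ik}(v).$$

**Step 1: The feedback is parallel to the strategy.** Let $\tilde v_i$ be the rearrangement of $v_i$ in the order of $Z_i$, and put $d_i=\langle\tilde v_i-v_i,Z_i\rangle\ge0$.

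By Lemma 11(b), for every unit $y\in V_i$ the vector $G_k(y,v_{-i})$ is within $o(1)$ of a permutation of $Z_k$. The rearrangement inequality and (9) therefore give

$$\|b_{ik}\|\le\alpha_k+d_k+o(1),\qquad\text{while}\qquad\langle v_i,b_{ik}\rangle=\alpha_k. \tag{10}$$

The deviation $n_i\tilde v_i$ is a permutation of $x_i$, so it lies in $\Delta_K$ and has the same entropy. Using (1), Lemma 11(a), (10) and $\tau\le0$, we get

$$o(1)\ \ge\ \langle\tilde v_i-v_i,h_i(v)\rangle\ \ge\ d_i-|\tau|\sum_{k\ne i}d_k-o(1).$$

Summing over $i$ yields $(1-|\Gamma|)\sum_id_i\le o(1)$. Hence all $d_i$ tend to zero. By (10), $\alpha_k\ge-o(1)$ and

$$\|b_{ik}-\alpha_kv_i\|^2=\|b_{ik}\|^2-\alpha_k^2\to0.$$

Pass to a subsequence on which $n_i$ and $\alpha_i$ converge, and from now on let these symbols denote the limits. With $\Pi_i=\prod_{k\ne i}n_k$ we have shown

$$\bigl\|h_i(x)-\Pi_i(Z_i-\rho_i^0x_i)\bigr\|\to0,\qquad\rho_i^0=\frac{|\tau|}{n_i}\sum_{k\ne i}\alpha_k\ge0. \tag{11}$$

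**Step 2: Each strategy follows a response function.** Let $\theta_i=1/(\beta\Pi_i)$. Let $\rho_i$ be the smallest $\rho\ge\rho_i^0$ with $\|\psi_{\theta_i,\rho}\|\le K$, where $\|\psi_{0,0}\|:=\infty$. By Lemma 9(b) it exists, and $\psi_i=\psi_{\theta_i,\rho_i}$ has norm $K$ if $\rho_i>\rho_i^0$.

Apply (1) to the deviation $y=\psi_i[Z_i]$. By (11) and the inequality $\langle y-x_i,x_i\rangle\le\frac12(\|y\|^2-\|x_i\|^2)$,

$$\langle y-x_i,Z_i\rangle-\tfrac12\rho_i^0\bigl(\|y\|^2-\|x_i\|^2\bigr)-\theta_i\bigl(\operatorname{Ent}(y)-\operatorname{Ent}(x_i)\bigr)\le o(1).$$

We may replace $\rho_i^0$ by $\rho_i$ here, because $\|y\|\to K\ge\|x_i\|$ when they differ.

Along a subsequence, the empirical law of $(Z_i,x_i)$ converges weakly to the law of a pair $(\xi,X)$ with $\mathbb EX^2\le n_i^2$. The entries of $x_i$ have bounded second moment, and those of $Z_i$ are uniformly square integrable. Therefore $\mathbb EX=1$, $\operatorname{Ent}(x_i)\to\operatorname{Ent}(X)$ and $\langle x_i,Z_i\rangle\to\mathbb E[\xi X]$. In the limit,

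$$J_{\theta_i,\rho_i}(\psi_i(\xi))\le J_{\theta_i,\rho_i}(X)-\tfrac12\rho_i\bigl(n_i^2-\mathbb EX^2\bigr).$$

Lemma 9(a) implies $X=\psi_i(\xi)$. In particular $\|\psi_i\|\le n_i$ and $a_i=n_i\alpha_i>0$. If $\rho_i>0$, it also implies $\|\psi_i\|=n_i$, and hence $x_i\approx\psi_i(Z_i)$.

We dispose of the case where some $\rho_i$ is zero. Since all $\alpha_k$ are positive, this forces $\Gamma=0$, and necessarily $\beta<\infty$. Let $n=\min_kn_k$. We claim

$$\exp(\beta^2n^{2(p-1)})\le n^2.$$

If $n<K$, a minimizing player $k$ has $\rho_k=0$, and the claim follows from $\exp(\beta^2\Pi_k^2)=\|\psi_k\|^2\le n^2$. If $n=K$, the same argument applies to player $i$.

The equation $\exp(\beta^2m^{p-1})=m$ thus has a smallest root $m\in(1,n^2]$. There the left side has slope at most one, that is, $(p-1)\beta^2m^{p-1}\le1$. So $\psi_{\theta,0}$ with $\theta^{-2}=\beta^2m^{p-1}$ is a stable solution, and we are done. From now on all $\rho_i$ are positive.

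**Step 3: All players have the same response function.** Suppose $n_1>n_2$. Then $\theta_1\ge\theta_2$. Also $\rho_2=\rho_2^0$, because $n_2<K$. With $S=\sum_{k>2}\alpha_k\ge0$, Lemma 9(c) and (11) give

$$|\tau|(S+\alpha_2)\le\rho_1n_1<\rho_2n_2=|\tau|(S+\alpha_1),$$

$$|\tau|\alpha_1(S+\alpha_2)\le\rho_1a_1<\rho_2a_2=|\tau|\alpha_2(S+\alpha_1).$$

The first line implies $\tau\ne0$ and $\alpha_1>\alpha_2$. The second then implies $\alpha_1S<\alpha_2S$, a contradiction.

So all $n_i$ equal a common value $n$, and the $\theta_i$ coincide. By Lemma 9(b) the $\rho_i$ coincide too. The common function $\psi$ has $\rho_i^0=|\Gamma|a/n^2$, so it is a solution.

**Step 4: The solution is stable.** Let $q_t=\max_i\|P_{i,t}v_i\|^2$, so that $q_0=0$ and $q_T=1$. For each $f=f_m$, Lemma 11(c) and (7) give, uniformly in $t$,

$$\|P_{i,t}x_i\|\le Q_f(q_{t-1}^{p-1})^{1/2}+\|\psi-f\|+o(1)\le Q_\psi(q_{t-1}^{p-1})^{1/2}+2\|\psi-f\|+o(1).$$

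Since the $f_m$ are dense, $q_t\le\Phi(q_{t-1})+o(1)$ uniformly in $t$.

If $\Phi'(1)>1$, there is a $q_*\in(0,1)$ with $\Phi(q_*)<q_*$. Far enough along the sequence, $q_{t-1}\le q_*$ then implies $q_t\le q_*$ for every $t$. This contradicts $q_T=1$. Hence $\psi$ is stable. ∎

### 4.5 Proof of the upper bound

Let $\psi$ be a stable solution and put $\alpha=a/n$. Define $q_2=1/n$ and $q_{t+1}=\Phi(q_t)$. Since $\Phi$ is convex with $\Phi(0)>0$ and $\Phi'(1)\le1$, and is a power series, we have $\Phi(q)>q$ on $[0,1)$. Hence $q_t\uparrow1$. Moreover $1-q_{t+1}\le\Phi'(1)(1-q_t)$, so the convergence is geometric when (5) is strict.

Each player starts from $x_i^1=\mathbf 1$ and then ranks her actions by a score. With $v_i^t=x_i^t/\|x_i^t\|$, the rule is

$$x_i^{t+1}=\psi[\hat Z_i^t],\qquad\hat Z_i^1=h_i(x^1),\qquad\hat Z_i^t=\frac{h_i(x^t)}{n^{p-1}}+|\Gamma|\alpha q_t^{p-2}v_i^{t-1}\quad(t\ge2). \tag{12}$$

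It is uncoupled and stays in $\Delta_K^p$. Fix $T$ and put $Z_i^t=G_i(v^t)$. All limits below are in probability. We prove by induction that

$$\|\hat Z_i^t-Z_i^t\|\to0,\qquad x_i^{t+1}\approx\psi(Z_i^t),\qquad\langle v_i^{t+1},v_i^t\rangle\to q_{t+1}. \tag{13}$$

The second statement always follows from the first and Lemma 11(b).

For $t=1$, Lemma 11(b) shows $\langle\mathbf 1,G_k(y,v^1_{-i})\rangle\to0$ uniformly in unit $y$. So the feedback vanishes, and Lemma 11(a) gives the first statement. Also $\langle v_i^2,\mathbf 1\rangle\to1/n$.

Let $t\ge2$. We have $x_k^t\approx\psi(Z_k^{t-1})$, and $\mathbb E[\psi(\xi)\xi']=ra$ under $\mathcal N_r$. Approximate $\psi$ by Lipschitz functions and use (7) and Lemma 11(b). Uniformly in unit $y\in V_i$, this gives

$$\langle v_k^t,G_k(y,v_{-i}^t)\rangle=\alpha q_t^{p-2}\langle y,v_i^{t-1}\rangle+o(1).$$

By (9) and Lemma 11(a),

$$\bigl\|h_i(v^t)-Z_i^t+|\Gamma|\alpha q_t^{p-2}v_i^{t-1}\bigr\|\to0, \tag{14}$$

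which is the first statement of (13). The same approximation gives $\langle v_i^{t+1},v_i^t\rangle\to Q_\psi(q_t^{p-1})/n^2=q_{t+1}$, completing the induction.

Put $\rho^0=|\Gamma|a/n^2$. We have $\|Z_i^t-Z_i^{t-1}\|^2\to2(1-q_t^{p-1})$ and $\|v_i^t-v_i^{t-1}\|^2\to2(1-q_t)$. So (14) implies

$$\bigl\|n^{1-p}h_i(x^t)-(Z_i^{t-1}-\rho^0x_i^t)\bigr\|\le C\sqrt{1-q_t}+o(1), \tag{15}$$

with $C$ independent of $t$.

For $Y\ge0$ with $\mathbb EY=1$ and $\mathbb EY^2\le K^2$, equation (3) and the convexity of the entropy give

$$\mathbb E[(Y-\psi)(\xi-\rho^0\psi)]-\theta\bigl(\operatorname{Ent}(Y)-\operatorname{Ent}(\psi)\bigr)\le(\rho-\rho^0)\,\mathbb E[(Y-\psi)\psi]\le0. \tag{16}$$

The last inequality holds because $n=K$ whenever $\rho>\rho^0$.

By (13), a uniform index $j\in[N]$ can be coupled with $\xi$ so that $(Z_{i,j}^{t-1},x_{i,j}^t)$ is $o(1)$-close to $(\xi,\psi(\xi))$ in $L^2$. For any deviation $y\in\Delta_K$, apply (16) to $Y=y_j$. Together with (15), this bounds the left side of (1) by $C'\sqrt{1-q_t}+o(1)$, uniformly in $y$. Choosing $T$ with $C'\sqrt{1-q_T}<\epsilon$ finishes the proof. ∎

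## 5 Discussion and Outlook

The result depends on one structural feature of the model.

**S1. Payoff feedback.** A player sees how her own choice affects her own payoff. Nobody sees how her unplayed alternatives would have affected the others. Methods that differentiate an opponent's utility with respect to the player's own strategy have this extra information, and they are outside Definition 1.

The other assumptions may be open to relaxation.

**A1. Spread-out strategies.** We remove the bound $K<\infty$ from the lower bound only for $p=2$ and $\Gamma<-\frac12$. The argument of Appendix A cannot extend to $\Gamma=0$, where equilibria with very small support exist (Bárány et al., 2007).

**A2. Non-positive correlation.** Step 1 uses the sign of $\Gamma$. For $\Gamma>0$ the feedback reinforces a player's current strategy, and we do not know the threshold.

**A3. Gaussian payoffs.** The proof of Lemma 10 relies on rotation invariance.

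Two further questions remain.

**E1. EWA itself.** Our lower bound applies to EWA. We do not prove that its trajectories are chaotic above $\beta_c$, or that it converges everywhere below $\beta_c$ as the rule (12) does.

**E2. Quantitative bounds.** The constants $\epsilon$ and $c$ come from a compactness argument. For $p\ge3$, the number of rounds needed beyond the threshold lies between $cN$ and the $N^{p-1}+1$ that suffice to read the whole game.

## Appendix A. Equilibria of strongly competitive games are spread out

**Proposition 12.** Let $p=2$, $\Gamma\in(-1,-\frac12)$ and $\beta\in(0,\infty]$. There is a $K<\infty$ such that, with probability tending to one, every $1$-equilibrium of the unrestricted game lies in $\Delta_K^2$.

*Proof.* For a compact set $\mathcal U$ of unit vectors let $w(\mathcal U)=\mathbb E\max_{v\in\mathcal U}\langle g,v\rangle$, where $g\sim\mathcal N(0,I_N)$. For a bilinear form $u$ distributed like $u_1$, the inequalities of Chevet and Gordon (see Gordon, 1985) state

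$$\mathbb E\max_{v'\in\mathcal U'}\max_{v\in\mathcal U}u(v,v')\le w(\mathcal U)+w(\mathcal U'),\qquad\mathbb E\min_{v'\in\mathcal U'}\max_{v\in\mathcal U}u(v,v')\ge w(\mathcal U)-w(\mathcal U'). \tag{17}$$

Each extremum deviates from its mean by more than $s$, in a given direction, with probability at most $e^{-Ns^2/2}$.

Let $\mathcal U_r=\{v\ge0:\|v\|=1,\ \langle v,\mathbf 1\rangle\le1/r\}$ and $\ell(r)=1+2\sqrt{\log r}$. For $v\in\mathcal U_r$ and $s\ge0$ we have $\langle g,v\rangle\le s/r+\|(g-s)_+\|$. Since $\mathbb E(\xi-s)_+^2\le e^{-s^2/2}$, the choice $s=2\sqrt{\log r}$ gives $w(\mathcal U_r)\le\ell(r)/r$.

Fix a small $\delta>0$, and let $r$ range over the powers of $1+\delta$ in $[1,\sqrt N]$. We allow a deviation of $\delta\ell(r)/r$ for each occurrence of $\mathcal U_r$ in (17). These bounds hold simultaneously with probability tending to one, because

$$\sum_r\exp\bigl(-N\delta^2\ell(r)^2/(2r^2)\bigr)\to0.$$

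Indeed, the terms with $r\le N^{1/4}$ are at most $e^{-\delta^2\sqrt N/2}$, and the others sum to at most $\sum_{j\ge0}N^{-\delta^2(1+\delta)^{2j}/2}$.

The form $u_1+u_2$ is distributed like $\sigma u_1$ with $\sigma=\sqrt{2(1+\Gamma)}<1$. Given a profile with norms $n_1,n_2$, round these down to the grid. The first inequality in (17) and the monotonicity of $\ell$ give

$$u_1(x)+u_2(x)\le\sigma(1+\delta)^2\bigl(n_2\ell(n_1)+n_1\ell(n_2)\bigr)\le\sigma(1+\delta)^2\sum_in_i\ell(n_i). \tag{18}$$

Next let $r$ be the grid point below $n_2$, and suppose that it exceeds a large constant $r_0(\delta)$. Consider deviations $y$ of player 1 that are uniform on $m=\lceil N/(\delta r)^2\rceil$ actions. They have norm $r'=\sqrt{N/m}\in[\delta r/\sqrt2,\delta r]$. Let $\mathcal U$ be the set of their directions.

Split the actions into $m$ blocks of size at least $\lfloor r'^2\rfloor$, and pick the largest entry of $g$ in each. The expected maximum of $k$ standard normals is asymptotic to $\sqrt{2\log k}$, so $w(\mathcal U)\ge(1-\delta)\ell(r)/r'$. The second inequality in (17) yields

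$$\max_yu_1(y,x_2)\ge n_2r'\Bigl(\frac{(1-\delta)\ell(r)}{r'}-\frac{(1+\delta)\ell(r)}r\Bigr)\ge(1-3\delta)n_2\ell(r).$$

These deviations have entropy at most $2\log n_2$. If instead $r\le r_0$, the uniform strategy earns at least $-3n_2$, by the bound on the operator norm. In all cases, therefore,

$$\max_{y\in\Delta_\infty}\bigl[u_1(y,x_2)-\beta^{-1}\operatorname{Ent}(y)\bigr]\ge(1-4\delta)n_2\ell(n_2)-C.$$

The same holds for player 2. Adding the two conditions (1) for a $1$-equilibrium and using (18), we get

$$\bigl(1-4\delta-\sigma(1+\delta)^2\bigr)\sum_in_i\ell(n_i)\le2+2C.$$

For small $\delta$ the coefficient is positive, which bounds $n_1$ and $n_2$. ∎

## Appendix B. The stable precisions form an interval

**Proposition 13.** Let $\Gamma<0$. The finite $\beta$ for which (4) has a stable solution with $\rho n^2=|\Gamma|a$ form an interval with left endpoint $0$.

*Proof.* Let $\omega$ be the inverse of $y\mapsto y+\log y$, so that $\omega'=\omega/(1+\omega)$. With $s=1/\theta$, the functions $\zeta=\rho\psi_{\theta,\rho}$ for $\rho>0$ are exactly $\zeta(z)=\omega(sz+\nu)/s$ with $\nu\in\mathbb R$. Put $D=\zeta'$ and

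$$M_0=\mathbb E\zeta^2,\qquad M_1=\mathbb ED,\qquad M_2=\mathbb ED^2,\qquad\kappa=\frac{M_2}{M_1},\qquad\Lambda=\frac{M_2}{M_0}.$$

The equation $\rho n^2=|\Gamma|a$ reads $\kappa=|\Gamma|\Lambda$, and stability reads $(p-1)\Lambda\le1$.

The number $\kappa$ is the mean of the increasing function $\omega'$ under $\mathcal N(\nu,s^2)$ weighted by $\omega'$. Likewise $\Lambda/s^2$ is the mean of the decreasing function $(1+\omega)^{-2}$ under $\mathcal N(\nu,s^2)$ weighted by $\omega^2$. Both are exponential families in $\nu$, so

$$\partial_\nu\kappa>0,\qquad\partial_\nu\Lambda<0,\qquad\Lambda\le s^2. \tag{19}$$

The ratio $\kappa/\Lambda=M_0/M_1$ runs from $0$ to $\infty$ as $\nu$ runs through $\mathbb R$. Hence the solutions form a smooth curve $\nu(s)$, $s>0$.

We will show that $\Lambda$ has positive derivative along this curve wherever $\Lambda\le1$. With $\Lambda\le s^2$, it follows that the stable values of $s$ form an interval with left endpoint $0$. Its image under the continuous map $s\mapsto\beta=s/n^{p-1}\le s$ is then the required interval.

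Let $\varphi$ be the standard normal density and $H(z)=\int_z^\infty\zeta\varphi$. For $\lambda\ge1$ put $F_\lambda=H-\lambda D\varphi$. Then

$$F_\lambda'=-D\varphi\,\bigl(\zeta/D+\lambda D'/D-\lambda z\bigr).$$

The bracket is strictly decreasing, since $(\zeta/D)'=D<1$ and $D'/D=s/(1+s\zeta)^2$. Also $F_\lambda(-\infty)>0=F_\lambda(+\infty)$. So $F_\lambda$ has at most one zero, and it is positive before and negative after that zero. For $\lambda_0=1/\Lambda\ge1$ a zero $z_1$ exists, because $\int DF_{\lambda_0}=M_0-\lambda_0M_2=0$.

For a pivot $z_*$, move $(s,\nu)$ with velocity $(s,-sz_*)$, and denote derivatives by dots. Then $\dot D(z)=(z-z_*)D'(z)$ changes sign from negative to positive at $z_*$. Since $\zeta(z)=\int_{-\infty}^zD$,

$$\dot M_0=2\int\dot DH,\qquad\dot M_1=\int\dot D\varphi,\qquad\dot M_2=2\int\dot DD\varphi.$$

Let $z_0$ be the pivot with $\dot M_2=0$. As $D$ is increasing, this pivot has $\dot M_1<0$, and thus $\dot\kappa>0$. By (19), $\dot\kappa>0$ for all pivots $z_*\le z_0$.

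Choose $z_*=\min(z_0,z_1)$. It is the zero of $F_\lambda$ for some $\lambda\ge\lambda_0$, so

$$\dot M_0-\lambda\dot M_2=2\int\dot DF_\lambda<0.$$

Either $\lambda=\lambda_0$ or $\dot M_2=0$. In both cases $\dot M_0-\lambda_0\dot M_2<0$, which means $\dot\Lambda>0$.

We have found a direction in which $s$, $\kappa$ and $\Lambda$ all increase. The tangent of the curve differs from it by a multiple of $\partial_\nu$. By (19), at least one of $\kappa$ and $\Lambda$ has positive derivative along the tangent. Since $\kappa=|\Gamma|\Lambda$ on the curve, both do. ∎

## Appendix C. Unrestricted deviations

**Proposition 14.** If $\psi$ is a stable solution for $K=\infty$, the rule (12) learns the unrestricted game.

*Proof.* Here $\beta<\infty$, and $\psi$ is a stable solution for every $K\ge3$. The best unrestricted deviation is $e^{\beta h}/\langle\mathbf 1,e^{\beta h}\rangle$, where $h=h_i(x^T)$. By Section 4.5 it suffices to bound its norm by a constant independent of $T$, with probability tending to one.

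By (14), $h_i(v^T)\le Z_i^T+d$ entrywise, where $d\in V_i$ and $\|d\|\to0$. If $\Gamma=0$, then $h_i=G_i$ and $d=0$.

If $\Gamma<0$, then $\psi$ is Lipschitz. Lemma 11(c) and (13) give

$$\max_i\|P_{i,t}v_i^{t+1}\|^2\le\Phi\bigl(\max_i\|P_{i,t-1}v_i^t\|^2\bigr)+o(1).$$

Since $\Phi$ maps $[0,1)$ into itself, each $v_i^{t+1}$ stays at a positive distance from $V_{i,t}$. Hence $x_i^1,\dots,x_i^T$ is a basis of $V_i$ whose Gram matrix has bounded inverse, and the coefficients of $d$ in this basis tend to zero. For $\lambda>0$, Jensen's inequality gives $\langle\mathbf 1,e^{\lambda x_i^t}\rangle\le\mathbb Ee^{\lambda\psi(\xi)}<\infty$. By Hölder's inequality, $\langle\mathbf 1,e^{\lambda d}\rangle\le1+o(1)$.

As $T$ is fixed, $Z_i^T$ is a linear combination of finitely many independent Gaussian vectors, with a unit coefficient vector. The uniform law of large numbers gives $\langle\mathbf 1,e^{\lambda Z_i^T}\rangle\to e^{\lambda^2/2}$. By Cauchy–Schwarz, $\|e^{\beta h}\|\le C+o(1)$ with $C$ independent of $T$. Finally $\langle\mathbf 1,e^{\beta h}\rangle\ge e^{-\beta\|h\|}$, and (14) bounds $\|h\|$ independently of $T$. ∎
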